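\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Met}{\mathsf{Met}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\fn}[1]{\mathit{#1}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\dens}{\mathsf{dens}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Pts}{\mathcal{P}}

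\title{The Cost of Axiomatising Equality: An Exponential Gap between\\
Second-Order Dependencies and Positive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queries over dependencies with equality can be answered in two ways. The chase
can handle equality natively by merging equal terms. Alternatively, equality
can be \emph{axiomatised} as an ordinary predicate, which yields a logic
program amenable to goal-driven optimisation. Tsamoura and Motik recently
presented a refined axiomatisation for second-order dependencies. This raises
the question of whether some axiomatisation always stays within a polynomial of
the native chase.

We show that no translation into negation-free logic programs does so. We
present a fixed second-order dependency whose chase takes polynomially many
steps on every instance over its input predicates, in whichever order its
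conjuncts are applied. Nevertheless, each negation-free logic program with
function symbols that answers the same Boolean query derives
$2^{N^{\Omega(1)}}$ facts on some instance with at most $N$ facts \emph{on
which the query is false}. The program may even depend on $N$, provided that
the number of atoms per rule body is bounded. A gap remains when the
axiomatisation terminates: on a family of dependencies that generate terms of
bounded depth, the chase is polynomial of fixed degree, whereas no fixed degree
suffices for programs with bounded bodies. Our results use no
complexity-theoretic assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many logical descriptions of data assert that two differently named objects are
the same. A system that answers queries over such descriptions must either
merge the objects, or keep them apart and record that they are equal. In this
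paper we study what the second option costs.

\subsection{Background: Dependencies with Equality}

Second-order (SO) dependencies extend tuple-generating dependencies (TGDs) with
function variables, which are needed to compose schema mappings \cite{FKPT}. If
the mappings involve equality-generating dependencies (EGDs), equalities are
also needed in the heads. Arenas, Fagin, and Nash \cite{AFN} extended the chase
to this setting. Their chase merges equal terms, and it enforces
\emph{functional reflexivity}: when $a$ and $b$ are merged, so are $f(a)$ and
$f(b)$. The same mechanism underlies equality saturation \cite{SWZ}.

Merging is hard to run backwards from a query. Goal-driven techniques therefore
first axiomatise equality, thus obtaining a logic program that can be optimised
by, for example, magic sets \cite{BMT}. The standard axiomatisation is slow in
practice \cite{MNPH}, and \emph{singularisation} \cite{Marnette} avoids much of
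its redundancy. Tsamoura and Motik \cite{TM} extended singularisation to SO
dependencies. They restrict functional reflexivity so that it preserves all
answers without forcing the fixpoint to be infinite. They then optimise the
resulting program, and finally return to native equality.

\subsection{Background: The Power of the Terminating Chase}

The choice of axiomatisation can affect chase termination \cite{Grau}. Carral
and Urbani \cite{CU} gave TGDs and EGDs whose chase terminates, but ceases to
do so under the standard axiomatisation or under every singularisation. These
results concern two specific translations, so they leave room for a better one.

Closest to our work, Kr\"otzsch, Marx, and Rudolph \cite{KMR} showed that TGDs
whose Skolem chase always terminates express only Datalog queries, whereas the
restricted chase with a Datalog-first strategy answers in polynomial time a
query that Datalog cannot express. That query, due to Dawar and Kreutzer
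\cite{DK}, asks for a cycle or for a path whose length belongs to a sparse set.
For each input size it has a small Datalog program, so the obstacle is
uniformity rather than efficiency. Without time bounds, the terminating
restricted chase captures all decidable homomorphism-closed queries
\cite{BCKRT}. Finally, lower bounds for monotone circuits have been used to
separate Datalog from polynomial time \cite{ACY,FV}, but the polynomial
algorithms in those separations are not chase procedures.

\subsection{The Need for Native Equality}

Tsamoura and Motik return to native equality on practical grounds. One might
hope that this step could be made unnecessary, up to a polynomial, by
restricting the axioms further or by optimising the program more aggressively.
Without function symbols, a fixed program derives only polynomially many facts,
so any real obstacle must come from the interaction of equality with functions.
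We therefore ask the following question.
\begin{quote}
\emph{If the chase of an SO dependency is polynomial, is its query answered by
some logic program whose fixpoints have polynomial size?}
\end{quote}
We place no constraints on how the program is obtained. It can use new
predicates and function symbols, and it can be tailored to the query and to the
size of the data.

\subsection{Our Contribution}

We answer the question negatively. We present an SO dependency with nine
conjuncts for which every chase sequence is polynomial on every instance over
the input predicates. Yet each negation-free program with bounded rule bodies
that answers the same query has exponential fixpoints. The large fixpoints
occur on instances where the query is false, so stopping as soon as the answer
is derived does not help. We are not aware of an earlier exponential lower
bound that applies to all axiomatisations of a dependency with a polynomial
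chase.

Our dependency refutes systems of linear equations over $\FF_2$. Such systems
are known to be hard for monotone circuits \cite{GGKS,GKRS}. In the known hard
instances, however, each unknown is selected by a pointer from many unrelated
candidates, so the exponentially many partial sums cannot be merged. We use
pointers with a threshold property, as in the secret sharing scheme of Blakley
\cite{Blakley}. A pointer is a line in a finite plane and refers to a value at
a hidden point. One line reveals nothing about this value, but two lines
determine the point. Thus, whenever two pointers are present, the chase can
merge the corresponding unknowns.

This change requires a new circuit lower bound, which we assemble from several
known ideas. We use Tseitin's equations \cite{Tseitin} on an expander
\cite{Urquhart} and compose them with pointers, following Raz and McKenzie
\cite{RM}. We discard exceptional inputs gate by gate, as do Garg et al.\
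\cite{GGKS}. We use the blockwise density and the density-restoring partitions
of G\"o\"os et al.\ \cite{GLMWZ,GPW}, which we apply alternately to positive
and negative instances. Finally, we weigh pairs of instances using a variant of
the pseudodistribution of Grigoriev \cite{Grigoriev} and Schoenebeck
\cite{Schoenebeck}, and we estimate the weights spectrally, in the manner of
Sherstov \cite{Sherstov} and Shi and Zhu \cite{SZ}. We prove all statements
needed for the lower bound, apart from the existence of expanders.

\subsection{Summary of Contributions and Paper Structure}

Our results, all for instances over the input predicates and for negation-free
programs with bounded rule bodies, are as follows:
\begin{itemize}
\item an exponential gap between the chase of a fixed SO dependency and all
programs for its query (Theorems~\ref{thm:chase} and~\ref{thm:main});
\item an unbounded gap between polynomial degrees for dependencies on which
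singularisation always terminates (Theorem~\ref{thm:bounded}); and
\item the same exponential gap for first-order TGDs and EGDs, provided that the
chase applies EGDs first (Proposition~\ref{prop:fo}).
\end{itemize}
In Section~\ref{sec:prelim} we fix our terminology. In Section~\ref{sec:dep} we
present the dependency and bound its chase. In Section~\ref{sec:lower} we
present the lower bounds, and in Section~\ref{sec:conclusion} we discuss open
problems. The longer proofs are given in
Appendices~\ref{app:chase}--\ref{app:fixpoint}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Second-Order Dependencies.}
We need only a special case of the generalised SO dependencies of \cite{TM}. An
\emph{SO dependency} $\Sigma$ has the form $\exists \vec f.(\delta_1 \wedge
\dots \wedge \delta_k)$, where $\vec f$ are function variables and each
\emph{conjunct} $\delta_i$ is a universally quantified implication. Its
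\emph{body} is a possibly empty conjunction of function-free relational atoms
that contains all individual variables of $\delta_i$. Its \emph{head} is a
conjunction of relational atoms and equalities $t \approx t'$ over terms of
depth at most one. We leave all quantifiers implicit. In dependencies,
$\approx$ denotes identity, and distinct constants may denote the same object.

\paragraph{Instances and Queries.}
The \emph{input predicates} of $\Sigma$ are those that occur in no head. A
\emph{base instance} is a finite set of function-free facts \emph{over the
input predicates}. This is the usual convention for source instances, but it is
more restrictive than in \cite{TM}. The query is a nullary predicate $\Q$. A
base instance $B$ is \emph{positive} for $\Sigma$ if $\Sigma$ and $B$ entail
$\Q$, and \emph{negative} otherwise.

\paragraph{The Chase.}
We use the chase of \cite{AFN} as presented in \cite[Section~3.2]{TM}. It
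starts from $B$ and maintains a set of facts over constants and labelled nulls,
together with a table of values for each function variable. A \emph{dependency
step} selects a conjunct and a substitution under which the body holds but the
head does not. It assigns a fresh null to each functional term of the head that
has no value, and it adds the evaluated head atoms. An \emph{equality step}
removes an equality $t \approx t'$ and replaces one side with the other
everywhere, preferring constants to nulls. It then adds $v \approx v'$ whenever
a table lists distinct values $v$ and $v'$ for the same arguments. Constants in
$\Sigma$ are read as their current representatives. Equality steps have
priority, but the order of steps in a \emph{chase sequence} is otherwise
arbitrary. When no step applies, the result contains $\Q$ if and only if $B$ is
positive.

\paragraph{Logic Programs.}
A \emph{program} $P$ is a set of rules $F \leftarrow F_1 \wedge \dots \wedge
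F_k$ whose atoms can contain function symbols. There is no negation, and
$\approx$ is an ordinary predicate. The \emph{width} of $P$ is the maximum
number of atoms in a rule body. We write $\fix(P,B)$ for the least set of facts
that contains $B$ and is closed under the ground instances of the rules. Unless
stated otherwise, $P$ can be infinite. Thus, builtins that do not depend on
$B$, such as inequality, order, or arithmetic, can be compiled away by
grounding.

Program $P$ is \emph{$N$-equivalent} to $\Sigma$ if, for each base instance $B$
with $|B| \leq N$, we have $\Q \in \fix(P,B)$ if and only if $B$ is positive
for $\Sigma$. It is \emph{equivalent} to $\Sigma$ if this holds for all $N$.

\paragraph{Singularisation.}
A \emph{singularised program} for $\Sigma$ is obtained as follows \cite{TM}.
Function variables become function symbols. Constants and repeated occurrences
of variables in relational body atoms are replaced with fresh variables, which
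are linked to the original terms by $\approx$-atoms. Heads are split into
single atoms. Finally, rules are added that collect the constants and the
arguments of relational facts in a predicate $\mathsf{D}$, make $\approx$
symmetric, transitive, and reflexive on $\mathsf{D}$, and impose functional
reflexivity for arguments in $\mathsf{D}$. Such a program is equivalent to
$\Sigma$ \cite{TM}.

\section{A Dependency with a Polynomial Chase}\label{sec:dep}

In Section~\ref{sec:dep:def} we introduce our dependency and illustrate its use
of equality. In Section~\ref{sec:dep:chase} we bound the length of its chase.

\subsection{The Dependency}\label{sec:dep:def}

A base instance describes linear equations over $\FF_2$. An unknown is given by
a \emph{block} $e$ and a \emph{pointer} $j$, and the terms $g(e,j,0)$ and
$g(e,j,1)$ stand for the unknown and its complement. There are three kinds of
input facts. A fact $\Eq(e_1,j_1,e_2,j_2,e_3,j_3,c)$ says that three unknowns
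sum to $c$. A fact $\Link_d(j,t,t')$ says that $t'$ follows $t$ in a cyclic
list of pointers, and that the unknowns for $j$ and $t'$ differ by $d$ if both
are used in one block. A fact $\Succ(i,i',e)$ says that the partial sum at
position $i'$ is obtained from the one at position $i$ by adding an unknown of
block $e$. We do not assume that an instance follows these intentions.

\begin{definition}\label{def:sigma}
The SO dependency $\Sigma_\infty$ uses constants $0$ and $1$ and consists of
the following conjuncts, where \eqref{r:link} is instantiated for each $d \in
\{0,1\}$ and $\oplus$ is addition modulo two.
\begin{align}
& \Eq(e_1,j_1,e_2,j_2,e_3,j_3,c) \rightarrow {} \notag\\*
& \qquad \Z(g(e_1,j_1,0),g(e_2,j_2,0),g(e_3,j_3,0),c) \wedge
  {\textstyle\bigwedge_{k=1}^3} \At(e_k,j_k,0) \label{r:eq}\\
& \At(e,j,t) \wedge \Link_d(j,t,t') \rightarrow
  \At(e,j,t') \wedge \Met(e,j,t') \wedge \fn{next}(t) \approx t' \wedge {} \notag\\*
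& \qquad {\textstyle\bigwedge_{a \in \{0,1\}}}
  \big[ h(e,j,t',a) \approx g(e,j,a) \wedge h(e,t',j,a) \approx g(e,j,a \oplus d) \big] \label{r:link}\\
& \Met(e,j,0) \wedge \Met(e,j,j) \rightarrow \Var(e,g(e,j,0),g(e,j,1)) \label{r:var}\\
& \rightarrow \Sum(0,0,1) \wedge \fn{root}(0) \approx 1 \label{r:start}\\
& \Sum(i,s,s') \wedge \Succ(i,i',e) \wedge \Var(e,z,z') \rightarrow {} \notag\\*
& \qquad \Sum(i',f(i',s,z),f(i',s,z')) \wedge \Z(s,f(i',s,z),z,0) \wedge {} \notag\\*
& \qquad f(i',s,z) \approx f(i',s',z') \wedge f(i',s,z') \approx f(i',s',z) \wedge {} \notag\\*
& \qquad \fn{prev}(i') \approx i \wedge \fn{lab}(i') \approx e \wedge {} \notag\\*
& \qquad \fn{root}(i') \approx 0 \wedge f(0,s,z) \approx 0 \wedge f(0,s,z') \approx 0 \label{r:sum}\\
& \Z(x_1,x_2,x_3,x_4) \rightarrow \Z(x_2,x_1,x_3,x_4) \wedge \Z(x_2,x_3,x_4,x_1) \label{r:perm}\\
& \Z(x_1,x_2,y_1,y_2) \wedge \Z(y_1,y_2,x_3,x_4) \rightarrow \Z(x_1,x_2,x_3,x_4) \label{r:trans}\\
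& \Z(0,0,0,1) \rightarrow \Q \label{r:query}
\end{align}
For a positive integer $T$, the dependency $\Sigma_T$ is obtained by using
$\Sum_0$ in \eqref{r:start}, and by replacing \eqref{r:sum} with $T$ copies,
the $k$-th of which has $\Sum_{k-1}$ in the body and $\Sum_k$ in the head.
\end{definition}

Predicate $\Z$ says that its four arguments sum to zero, so \eqref{r:query}
detects a contradiction. Conjuncts \eqref{r:link} and \eqref{r:var} make each
pointer traverse the entire list before its unknown can be used. Hence, no
chase sequence can postpone the merging of two unknowns until after both have
been used. The atoms with $\fn{next}$, $\fn{prev}$, and $\fn{lab}$ repair
malformed inputs. The last line of \eqref{r:sum} stops the generation of terms
if $\Succ$ returns to position $0$, similarly to the `emergency brake' used for
the restricted chase \cite{KMR,BCKRT}.

\begin{example}\label{ex:run}
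Let the $\Succ$ facts form a path from $0$ whose steps are labelled by blocks
$e_1,\dots,e_k$. Assume that each block occurs in $\Eq$ facts with two pointers
$j$ and $j'$, and that the $\Link_d$ facts take both pointers around the list
$0,j,j',0$. A singularised program derives two $\Var$ facts per block, and thus
at least $2^k$ facts with the $\Sum$ predicate. In the chase, $h(e_i,j,j',a)$
is equated with both $g(e_i,j,a)$ and $g(e_i,j',a \oplus d)$. The two $\Var$
facts for $e_i$ therefore mention the same two objects, possibly in opposite
order. Conjunct \eqref{r:sum} propagates this property, so only two objects
represent partial sums at each position.

A program might try to imitate the chase by naming these objects in advance. It
would then have to decide, for each pointer, which of the two names denotes
$g(e,j,0)$. But consider three pointers that pairwise differ by $d=1$. Any two
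of them can be used together, although no fixed naming respects all three
differences. The lower bounds in Section~\ref{sec:lower} show that this
difficulty cannot be circumvented in general.
\end{example}

\subsection{The Chase for the Dependency}\label{sec:dep:chase}

Theorem~\ref{thm:chase} shows that the chase is efficient on all base
instances, including malformed ones.

\begin{theorem}\label{thm:chase}
There is a constant $c$ such that, for each base instance $B$, each chase
sequence for $\Sigma_\infty$ and $B$ has at most $(|B|+2)^c$ steps, and, for
each $T$, each chase sequence for $\Sigma_T$ and $B$ has at most $(T+|B|+2)^c$
steps.
\end{theorem}

The dependencies $\Sigma_T$ are of interest because they satisfy the condition
under which the approach of \cite{TM} is guaranteed to terminate.

\begin{proposition}\label{prop:finite}
For each positive integer $T$, each singularised program for $\Sigma_T$ has a
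finite fixpoint on each base instance.
\end{proposition}

\begin{proof}
Singularisation retains one of the original occurrences of each variable in a
relational body atom. By induction on derivations, the arguments of $\At$ and
$\Met$ and the first arguments of $\Var$ and $\Sum_k$ are constants. Terms have
depth at most one in $\Var$, at most $k+1$ in $\Sum_k$, at most $T+1$ in $\Z$
and $\mathsf{D}$, and at most $T+2$ in equalities. There are finitely many such
facts.
\end{proof}

Second-order quantification can be avoided if the chase gives priority to EGDs.

\begin{proposition}\label{prop:fo}
There is a finite set of TGDs and EGDs that has the same input predicates and
positive base instances as $\Sigma_\infty$, and for which all restricted chase
sequences that apply EGDs before TGDs have length polynomial in the size of the
base instance.
\end{proposition}

\begin{proof}
In each head, replace each functional term $\phi(\vec t)$ with an existential
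variable $y$ and add an atom $G_\phi(\vec t,y)$; also, replace each $t \approx
t'$ with $\mathsf{Same}(t,t')$. Add the EGDs $\mathsf{Same}(x,y) \rightarrow x
\approx y$ and $G_\phi(\vec x,y) \wedge G_\phi(\vec x,y') \rightarrow y \approx
y'$. A model of $\Sigma_\infty$ yields a model of the result by interpreting
$G_\phi$ as the graph of $\phi$ and $\mathsf{Same}$ as identity. Conversely,
each $G_\phi$ is a partial function in a model of the result, and arbitrary
total extensions of these functions satisfy $\Sigma_\infty$.

Whenever a TGD is applied, all EGDs hold. Hence, properties (P1) and (P2) from
Appendix~\ref{app:chase} hold with the $G_\phi$ as tables, and Steps~1--3 of
that proof bound the number of TGD steps. Each EGD step eliminates a constant
or a null, so the number of EGD steps is polynomial too.
\end{proof}

\section{Lower Bounds for Logic Programs}\label{sec:lower}

We outline our argument in Section~\ref{sec:overview}, and we present its three
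steps in Sections~\ref{sec:test}--\ref{sec:fixpoint}. In
Section~\ref{sec:main} we derive our main results.

\subsection{Proof Overview}\label{sec:overview}

We first define positive and negative \emph{test instances}. We then show that
a small monotone circuit accepting a fraction $\alpha$ of the positive test
instances accepts a fraction of roughly $\sqrt\alpha$ or more of the negative
ones. An ordinary circuit lower bound would show only that a program has a
large fixpoint on the union of all test instances, which is positive. The
square root allows us to conclude more. To derive $\Q$ on the positive test
instances, a program must pass through facts that are individually rare, and
the negative test instances trigger many such facts.

\subsection{Test Instances}\label{sec:test}

For a set $S$ of vertices of a graph, let $\partial S$ be the set of edges with
exactly one endpoint in $S$. For each sufficiently large even $m$, there is a
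simple 3-regular graph with $m$ vertices in which $|\partial S| \geq |S|/6$
whenever $|S| \leq m/2$ \cite{Bollobas}. We call $(w,q)$ \emph{admissible} if
$w$ is a positive integer for which such a graph $(V,E)$ with $m = 100w$
vertices exists, and $q$ is a power of two with $q \geq n^{40000}$, where $n =
|E| = 150w$. We make no attempt to optimise constants. We fix a vertex $v_0$,
and we let $c_{v_0} = 1$ and $c_v = 0$ for all other vertices.

Let $\Pts = \FF_q^2$ be the set of \emph{points}, and let $\Lin$ be the set of
\emph{lines} $\ell = \{(u_1,u_2) \mid u_2 = a_1u_1 + a_0\}$ with $a_1 \neq 0$.
For such a line and any point $p = (u_1,u_2)$, let
\[
\sigma(\ell,p) = \Tr(a_1u_1^2),
\]
where $\Tr : \FF_q \to \FF_2$ is the trace. The map $u_1 \mapsto a_1u_1^2$ is a
bijection, so $\sigma(\ell,\cdot)$ takes each value on exactly $q/2$ points of
$\ell$. If $\ell$ and $t$ are distinct lines with a common point $p$, which is
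then unique, let $d(\ell,t) = \sigma(\ell,p) + \sigma(t,p)$. For all other
$\ell \in \Lin$ and $t \in \Lin \cup \{0\}$, let $d(\ell,t) = 0$.

Let $W_0$ be a word of length $2n$ that lists the three edges incident to each
vertex in turn, starting with $v_0$. By successively swapping adjacent letters,
we obtain words $W_0,\dots,W_r$ with $r < 2n^2$ such that the two occurrences
of each edge are adjacent in $W_r$. The concatenation $W = W_0 \cdots W_r$ has
length at most $4n^3$.

\begin{definition}\label{def:test}
We use the edges, the lines, and symbols $\pi_1,\dots,\pi_{|W|}$ as constants,
all distinct from each other and from $0$ and $1$. Let
$\ell_1,\dots,\ell_{|\Lin|}$ enumerate $\Lin$, and let $\pi_0 = \ell_0 =
\ell_{|\Lin|+1} = 0$. The \emph{skeleton} consists of the facts
\begin{itemize}
\item $\Succ(\pi_{i-1},\pi_i,e)$, where $1 \leq i \leq |W|$ and $e$ is the
$i$-th letter of $W$, and
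\item $\Link_{d(\ell,\ell_{k+1})}(\ell,\ell_k,\ell_{k+1})$, where $\ell \in
\Lin$ and $0 \leq k \leq |\Lin|$.
\end{itemize}
For a vertex $v$ with incident edges $e_1,e_2,e_3$ and for lines $j_1,j_2,j_3$,
let $\Eq_v(j_1,j_2,j_3)$ abbreviate $\Eq(e_1,j_1,e_2,j_2,e_3,j_3,c_v)$. The
\emph{test instances} are defined as follows.
\begin{itemize}
\item For $x \in \Lin^E$, instance $B^+_x$ consists of the skeleton and, for
each $v$, the fact $\Eq_v(x_{e_1},x_{e_2},x_{e_3})$.
\item For $y \in \Pts^E$, instance $B^-_y$ consists of the skeleton and, for
each $v$, all facts $\Eq_v(j_1,j_2,j_3)$ such that $y_{e_k} \in j_k$ for $k \in
\{1,2,3\}$ and $\sum_k \sigma(j_k,y_{e_k}) = c_v$.
\end{itemize}
\end{definition}

The union $U$ of all test instances satisfies $|U| \leq 4n^3 + q^4 + mq^6 \leq
q^7$.

\begin{theorem}\label{thm:test}
Let $(w,q)$ be admissible, and let $\Sigma$ be $\Sigma_\infty$ or $\Sigma_T$
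with $T \geq 4n^3$. Each $B^+_x$ is positive and each $B^-_y$ is negative for
$\Sigma$. Moreover, $\Sigma$ and any one test instance have a model in which
all constants of the instance are distinct.
\end{theorem}

Thus, our lower bounds are unaffected by the unique name assumption. The proof
also shows that $\Q$ follows from $B^+_x$ without using any equality atom. On
the test instances, the equalities serve only to keep the chase small.

\subsection{A Lower Bound for Monotone Circuits}\label{sec:circuits}

A \emph{monotone circuit} $C$ consists of input gates that test for the
presence of an $\Eq$ fact of $U$, constant gates, and binary $\wedge$- and
$\vee$-gates. We write $|C|$ for the total number of gates.

\begin{theorem}\label{thm:circuit}
Let $(w,q)$ be admissible, and let $\varepsilon = q^{-w/64}$. If a monotone
circuit $C$ accepts $B^+_x$ for a fraction $\alpha$ of all $x \in \Lin^E$, and
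accepts $B^-_y$ for a fraction $\beta$ of all $y \in \Pts^E$, then
\[
\alpha \leq 4^{n+1}\big(\beta^2 + \varepsilon\,|C|\big).
\]
\end{theorem}

In particular, a circuit that is correct on all test instances has
$q^{\Omega(w)}$ gates.

\subsection{Fixpoints on Negative Instances}\label{sec:fixpoint}

A program with small fixpoints on the negative test instances need not
correspond to a small circuit, because it can derive different facts on each of
them. We therefore build circuits only from the facts that are derived
frequently, and we apply Theorem~\ref{thm:circuit} to the first infrequent fact
of each derivation. This yields the following result.

\begin{theorem}\label{thm:fixpoint}
For each $b \geq 2$, there is $w_b$ such that the following holds for all
admissible $(w,q)$ with $w \geq w_b$. If a program $P$ of width at most $b$
derives $\Q$ from each $B^+_x$ and from no $B^-_y$, then the average of
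$|\fix(P,B^-_y)|$ over all $y \in \Pts^E$ is at least $q^{w/(2000b)}$.
\end{theorem}

\subsection{The Cost of Axiomatising Equality}\label{sec:main}

We can now state our two main lower bounds. Both should be compared with the
upper bounds in Theorem~\ref{thm:chase}.

\begin{theorem}\label{thm:main}
There is $\gamma > 0$ such that the following holds for each $b$ and all
sufficiently large $N$. For each program $P$ of width at most $b$ that is
$N$-equivalent to $\Sigma_\infty$, there is a negative base instance $B$ with
$|B| \leq N$ and $|\fix(P,B)| \geq 2^{N^\gamma}$.
\end{theorem}

\begin{proof}
We can assume $b \geq 2$. Let $q(w)$ be the least power of two that is at least
$(150w)^{40000}$, and choose the largest $w$ with $q(w)^7 \leq N$. For large
$N$, the pair $(w,q(w))$ is admissible, and we have $w \geq w_b$,
$q(w)^{1/(2000b)} \geq 2$, and $w \geq N^\gamma$ for $\gamma = 1/300000$. All
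test instances have at most $N$ facts, so the claim follows from
Theorems~\ref{thm:test} and~\ref{thm:fixpoint}.
\end{proof}

\begin{theorem}\label{thm:bounded}
For all positive integers $b$ and $k$, there is $T$ such that the following
holds for all sufficiently large $N$. For each program $P$ of width at most $b$
that is $N$-equivalent to $\Sigma_T$, there is a negative base instance $B$
with $|B| \leq N$ and $|\fix(P,B)| \geq N^k$.
\end{theorem}

\begin{proof}
Assume $b \geq 2$. Fix a sufficiently large $w \geq \max(w_b, 16000bk)$, and
let $T = 4n^3$. Let $q$ be the largest power of two with $q^7 \leq N$. For
large $N$, the pair $(w,q)$ is admissible and $q^8 \geq N$.
Theorems~\ref{thm:test} and~\ref{thm:fixpoint} provide a negative instance
whose fixpoint has at least $q^{8k} \geq N^k$ facts.
\end{proof}

Some bound on the width is necessary: a program that depends on $N$ could list
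all small positive instances as rule bodies, and it would derive nothing on the
negative ones. The bound is automatic for a single finite program. Moreover,
the conjuncts of $\Sigma_T$ have size independent of $T$, and so do the rules
that singularisation and magic sets produce from them. Hence, the overhead of
these translations is not bounded by a polynomial of fixed degree, even when
all fixpoints are finite.

We also obtain a consequence for termination. The \emph{critical instance} for
a finite program $P$ contains all facts over the input predicates that can be
built from the constants of $P$ and a fresh constant~$\ast$.

\begin{corollary}\label{cor:critical}
Each finite program equivalent to $\Sigma_\infty$ has an infinite fixpoint on
its critical instance.
\end{corollary}

\begin{proof}
We use the argument of Marnette \cite{Marnette}. Replacing all constants not in
$P$ with $\ast$ maps $\fix(P,B)$ into the fixpoint on the critical instance and
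preserves term depth. If the latter were finite, term depth would be bounded
independently of $B$. Then $|\fix(P,B)|$ would be polynomial in $|B|$, which
contradicts Theorem~\ref{thm:main}.
\end{proof}

Our lower bounds apply to the programs in \cite{TM} in which equality is
ordinary, as long as relevance analysis is performed independently of the facts
of the base instance. They apply equally to any future refinement of these
programs that has bounded width. They do not apply to the final program of
\cite{TM}, which is evaluated with native equality. Thus, no improvement to the
axiomatisation can make that last step redundant. Finally, our bounds are
asymptotic, and they do not predict performance on the benchmarks of \cite{TM}.

\section{Conclusion}\label{sec:conclusion}

We have shown that merging equal terms can be exponentially more efficient than
any negation-free logic program of bounded width. This holds for a fixed SO
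dependency whose chase is polynomial regardless of the order of dependency
steps, and the gap occurs on instances where the query is false. When
singularisation terminates, the gap between polynomial degrees is still
unbounded.

We see two directions for further work. First, it would be useful to identify
syntactic classes of SO dependencies for which an axiomatisation with
polynomial overhead exists. Example~\ref{ex:run} suggests looking for
conditions under which merged objects can be named in advance. Second, our
lower bounds do not cover programs with negation or the restricted chase, both
of which can test for the absence of a fact. It would be interesting to know
how little of this ability a goal-driven technique needs in order to match
native equality.

\begin{thebibliography}{99}
\small
\bibitem{ACY} F.~Afrati, S.~Cosmadakis, and M.~Yannakakis. On Datalog vs.\ polynomial time. \emph{J. Comput. Syst. Sci.} 51(2), 1995.
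\bibitem{AFN} M.~Arenas, R.~Fagin, and A.~Nash. Composition with target constraints. \emph{Log. Methods Comput. Sci.} 7(3), 2011.
\bibitem{BMT} M.~Benedikt, B.~Motik, and E.~Tsamoura. Goal-driven query answering for existential rules with equality. In \emph{AAAI}, 2018.
\bibitem{Blakley} G.~R. Blakley. Safeguarding cryptographic keys. In \emph{AFIPS National Computer Conference}, 1979.
\bibitem{Bollobas} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9(3), 1988.
\bibitem{BCKRT} C.~Bourgaux, D.~Carral, M.~Kr\"otzsch, S.~Rudolph, and M.~Thomazo. Capturing homomorphism-closed decidable queries with existential rules. In \emph{KR}, 2021.
\bibitem{CU} D.~Carral and J.~Urbani. Checking chase termination over ontologies of existential rules with equality. In \emph{AAAI}, 2020.
\bibitem{Grau} B.~Cuenca Grau, I.~Horrocks, M.~Kr\"otzsch, C.~Kupke, D.~Magka, B.~Motik, and Z.~Wang. Acyclicity notions for existential rules and their application to query answering in ontologies. \emph{J. Artif. Intell. Res.} 47, 2013.
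\bibitem{DK} A.~Dawar and S.~Kreutzer. On Datalog vs.\ LFP. In \emph{ICALP}, 2008.
\bibitem{FKPT} R.~Fagin, P.~G. Kolaitis, L.~Popa, and W.-C. Tan. Composing schema mappings: Second-order dependencies to the rescue. \emph{ACM Trans. Database Syst.} 30(4), 2005.
\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM J. Comput.} 28(1), 1998.
\bibitem{GGKS} A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory Comput.} 16, 2020.
\bibitem{GKRS} M.~G\"o\"os, P.~Kamath, R.~Robere, and D.~Sokolov. Adventures in monotone complexity and TFNP. In \emph{ITCS}, 2019.
\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45(5), 2016.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. \emph{SIAM J. Comput.} 49(4), 2020.
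\bibitem{Grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theor. Comput. Sci.} 259, 2001.
\bibitem{KMR} M.~Kr\"otzsch, M.~Marx, and S.~Rudolph. The power of the terminating chase. In \emph{ICDT}, 2019.
\bibitem{Marnette} B.~Marnette. Generalized schema-mappings: From termination to tractability. In \emph{PODS}, 2009.
\bibitem{MNPH} B.~Motik, Y.~Nenov, R.~Piro, and I.~Horrocks. Handling owl:sameAs via rewriting. In \emph{AAAI}, 2015.
\bibitem{RM} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19(3), 1999.
\bibitem{Schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.
\bibitem{Sherstov} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.} 40(6), 2011.
\bibitem{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.} 9, 2009.
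\bibitem{SWZ} D.~Suciu, Y.~R. Wang, and Y.~Zhang. Semantic foundations of equality saturation. In \emph{ICDT}, 2025.
\bibitem{TM} E.~Tsamoura and B.~Motik. Goal-driven query answering over first- and second-order dependencies with equality. arXiv preprint, first version December 2024.
\bibitem{Tseitin} G.~S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
\bibitem{Urquhart} A.~Urquhart. Hard examples for resolution. \emph{J. ACM} 34(1), 1987.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:chase}}\label{app:chase}

\begin{proof}
We treat $\Sigma_\infty$ and $\Sigma_T$ together by ignoring the subscripts of
$\Sum$. Fix a base instance $B$ and a chase sequence.

An equality step on distinct terms eliminates one of them. An equality step on
identical terms removes that equality and adds only equalities between distinct
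terms. Thus, a part of the sequence that involves $M$ constants and nulls has
at most $M$ steps of the first kind, and at most $M$ consecutive steps of the
second kind. Each dependency step introduces boundedly many nulls, so it
suffices to bound the number of dependency steps.

Let $J_k$ be the instance reached after $k$ dependency steps and the ensuing
equality steps. The replacements made by equality steps map each element of
$J_k$ to its \emph{image} in each later instance. We write $0$ and $1$ also for
the images of these constants, which can coincide. The \emph{birth} of a fact
of $J_k$ is the least $k'$ such that the fact is the image of a fact of
$J_{k'}$. The following properties hold.
\begin{itemize}
\item[(P1)] Each table of $J_k$ is a partial function. Taking images preserves
facts and function values, and it maps constants to constants. After a
dependency step, its body and its entire head hold in all later instances under
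the image of the substitution used.
\item[(P2)] Each fact of $J_k$ whose predicate is $\At$, $\Met$, $\Var$,
$\Sum$, or $\Z$ has a \emph{justification}. This is an instantiated conjunct
whose body and entire head hold in $J_k$, whose head yields the fact, and whose
body facts were born earlier.
\end{itemize}
Property (P1) follows from the definition of the chase. For (P2), apply (P1) to
the step at which the fact was born. The \emph{pair} of a fact $\Var(e,z,z')$
or $\Sum(i,z,z')$ is the set $\{z,z'\}$. In Steps~1 and~2 we work in one fixed
$J_k$.

\medskip\noindent\emph{Step 1. For each $e$, all $\Var$ facts with first
argument $e$ have the same pair.}
Follow the justifications of a fact $\Met(e,j,t)$ backwards until an instance
of \eqref{r:eq} is reached. This yields a sequence $0 = t_0, t_1, \dots, t_r =
t$ with $r \geq 1$ such that, for each $i \in \{1,\dots,r\}$, the head of
\eqref{r:link} holds for $e$, $j$, $t_{i-1}$, $t_i$, and some $d$. In
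particular, $\fn{next}(t_{i-1}) = t_i$.

Consider two $\Var$ facts for $e$, justified by \eqref{r:var} with pointers $j$
and $j'$. The sequence for $\Met(e,j,0)$ returns to $0$, so its elements
$t_1,\dots,t_r$ form the entire orbit of $0$ under $\fn{next}$. The sequence
for $\Met(e,j',j')$ shows that $j'$ belongs to this orbit. Thus, the head of
\eqref{r:link} holds for pointer $j$ with $t' = j'$. Symmetrically, it holds
for pointer $j'$ with $t' = j$. Consequently, there is $d$ such that
\[
g(e,j,a) = h(e,j,j',a) = g(e,j',a \oplus d) \qquad \text{for each } a \in \{0,1\},
\]
so the two pairs coincide.

\medskip\noindent\emph{Step 2. For each $i$, all $\Sum$ facts with first
argument $i$ have the same pair.}
First let $i = 0$. A fact justified by \eqref{r:start} has the pair $\{0,1\}$.
If a fact is justified by \eqref{r:sum}, the last line of that conjunct shows
that its pair is $\{0\}$ and that $\fn{root}(0) = 0$. Following justifications
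backwards leads to \eqref{r:start}, so $\fn{root}(0) = 1$ as well. Then $0 = 1$
in $J_k$, and the pair is again $\{0,1\}$.

For $i \neq 0$, we use induction on the earliest birth of a $\Sum$ fact with
first argument $i$. Each such fact is justified by \eqref{r:sum}, with body
facts of the form $\Sum(\fn{prev}(i),s,s')$ and $\Var(\fn{lab}(i),z,z')$. The
justification of the earliest one shows that the inductive assumption, or the
case $i=0$, applies to $\fn{prev}(i)$. By this and Step~1, the sets $\{s,s'\}$
and $\{z,z'\}$ depend only on $i$. The first two equalities in \eqref{r:sum}
give
\[
\{f(i,s,z), f(i,s,z')\} = \{ f(i,a,a') \mid a \in \{s,s'\} \text{ and } a' \in \{z,z'\} \},
\]
and the right-hand side depends only on $i$.

\medskip\noindent\emph{Step 3. Counting the dependency steps.}
Let $\mathcal{C}$ consist of $0$, $1$, and the constants of $B$, so
$|\mathcal{C}| \leq 7|B|+2$. By induction on justifications, the arguments of
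$\At$ and $\Met$ and the first arguments of $\Var$ and $\Sum$ are constants.
Moreover, each argument of a fact that can match a body atom is a constant, a
value $g(e,j,a)$ with $e$ and $j$ constants and $a \in \{0,1\}$, or a member of
the pair of a $\Sum$ fact.

We introduce three kinds of \emph{names}, where $c,e,j,i \in \mathcal{C}$ and
$a \in \{0,1\}$. The name $c$ denotes the image of $c$. The name $(e,j,a)$
denotes the value of $g$ on the images of $e$, $j$, and $a$, once this value
exists. Finally, consider the first instance that contains a $\Sum$ fact whose
first argument is the image of $i$, and select one such fact. From then on, the
names $(i,0)$ and $(i,1)$ denote the images of its second and third arguments.
There are at most $5|\mathcal{C}|^2$ names. By Step~2, each argument of a fact
that can match a body atom has a name. Furthermore, a name that denotes an
element denotes its image in all later instances.

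Describe each dependency step by its conjunct and by a name for the value of
each variable. By (P1), no description can occur twice, since the head would
already hold on the second occasion. Each conjunct has at most seven variables,
so it is applied at most $(5|\mathcal{C}|^2)^7$ times. The claim follows since
$\Sigma_\infty$ has nine conjuncts and $\Sigma_T$ has $T+8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{proof}
\emph{Step 1. Each $B^+_x$ is positive.}
Consider a model of $\Sigma$ and $B^+_x$, together with functions that witness
$\Sigma$. Let $z_e = g(e,x_e,0)$ for each edge $e$. Conjuncts \eqref{r:eq} and
\eqref{r:link} give $\Met(e,x_e,t)$ for each $t \in \Lin \cup \{0\}$, so
\eqref{r:var} gives $\Var(e,z_e,g(e,x_e,1))$. Conjuncts \eqref{r:start} and
\eqref{r:sum} then provide elements $s_0,\dots,s_{|W|}$ such that
$\Z(s_{i-1},s_i,z_e,0)$ holds, where $e$ is the $i$-th letter of $W$.

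Write $(a,b) \sim (a',b')$ for $\Z(a,b,a',b')$. By \eqref{r:perm}, relation
$\Z$ is invariant under all permutations of its arguments, which we use
silently. By \eqref{r:trans}, relation $\sim$ is transitive. Let
$a_0,\dots,a_{2n}$ be the elements $s_i$ along a factor $W_k$ of $W$. We call
$(a_0,a_{2n})$ the \emph{ends} of $W_k$.

For $k = 0$, let the letters $i+1$, $i+2$, and $i+3$ be the edges $e_1,e_2,e_3$
listed for a vertex $v$. We have $(a_i,z_{e_1}) \sim (a_{i+1},0) \sim
(a_{i+2},z_{e_2})$. Together with \eqref{r:eq}, this gives $(a_i,a_{i+2}) \sim
(z_{e_1},z_{e_2}) \sim (z_{e_3},c_v)$. Thus, $(a_i,c_v) \sim (a_{i+2},z_{e_3})
\sim (a_{i+3},0)$. Only the first vertex has $c_v = 1$, so transitivity gives
$(a_0,1) \sim (a_{2n},0)$. Hence, the ends of $W_0$ are related to $(0,1)$.

For $k = r$ and even $i < 2n$, the letters $i+1$ and $i+2$ are the same edge
$e$, so $(a_i,0) \sim (a_{i+1},z_e) \sim (a_{i+2},0)$. Hence, the ends of $W_r$
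are related to $(0,0)$.

For $k < r$, let $b_0,\dots,b_{2n}$ be the elements along $W_{k+1}$. If both
words have $e$ as letter $i+1$, then $(a_i,a_{i+1}) \sim (z_e,0) \sim
(b_i,b_{i+1})$, so $(a_i,b_i) \sim (a_{i+1},b_{i+1})$. If the letters $i+1$ and
$i+2$ are swapped, we similarly have $(a_i,a_{i+1}) \sim (b_{i+1},b_{i+2})$ and
$(a_{i+1},a_{i+2}) \sim (b_i,b_{i+1})$. Thus,
\[
(a_i,b_{i+2}) \sim (a_{i+1},b_{i+1}) \sim (a_{i+2},b_i),
\]
and so $(a_i,b_i) \sim (a_{i+2},b_{i+2})$. Transitivity gives $(a_0,b_0) \sim
(a_{2n},b_{2n})$, so the ends of $W_k$ and $W_{k+1}$ are related. Altogether,
$(0,0) \sim (0,1)$, and \eqref{r:query} gives $\Q$.

\medskip\noindent\emph{Step 2. Each $B^-_y$ is negative.}
We construct a model whose domain consists of $0$, $1$, and the constants from
Definition~\ref{def:test}, identifying $\{0,1\}$ with $\FF_2$. The input
predicates are interpreted as in $B^-_y$, and $\Q$ is false. Both
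$\At(e,\ell,t)$ and $\Met(e,\ell,t)$ hold if and only if $y_e \in \ell$ and $t
\in \Lin \cup \{0\}$. Each $\Var$ or $\Sum$ fact holds if and only if its last
two arguments are $0$ and $1$ in some order. Relation $\Z$ contains the
quadruples over $\FF_2$ with sum zero.

Functions $\fn{next}$, $\fn{prev}$, and $\fn{lab}$ are read off the skeleton,
and $\fn{root}$ maps $0$ to $1$ and everything else to $0$. For $s,z \in
\FF_2$, let $f(0,s,z) = 0$, and let $f(i,s,z) = s+z$ if $i \neq 0$. For $y_e
\in \ell$, $t \in \Lin \cup \{0\}$, and $a \in \FF_2$, let
\[
g(e,\ell,a) = h(e,\ell,t,a) = \sigma(\ell,y_e) + a
\qquad\text{and}\qquad
h(e,t,\ell,a) = \sigma(\ell,y_e) + a + d(\ell,t).
\]
A value $h(e,\ell,\ell',a)$ is defined twice only if both lines contain $y_e$.
In that case $d(\ell',\ell) = \sigma(\ell,y_e) + \sigma(\ell',y_e)$, so the two
definitions agree. All remaining values are arbitrary.

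Conjunct \eqref{r:eq} holds by the definition of $B^-_y$, and
\eqref{r:link}--\eqref{r:start} hold by construction. Conjunct \eqref{r:sum}
holds because its body implies $i' \neq 0$, $s' = s+1$, and $z' = z+1$.
Conjuncts \eqref{r:perm}--\eqref{r:query} hold by the definition of $\Z$.

\medskip\noindent\emph{Step 3. Distinct constants.}
The model from Step~2 keeps all constants distinct. For $B^+_x$, choose $y$
with $y_e \in x_e$ for each $e$. Use the same construction, but interpret the
input predicates as in $B^+_x$, let $\Z$ be $\FF_2^4$, and make $\Q$ true.
\end{proof}

\section{Proof of Theorem~\ref{thm:circuit}}\label{app:circuit}

Throughout this appendix, let
\[
\kappa = q^{1/4}, \qquad \lambda = 2q^{-1/2}, \qquad K = (n+2)^n.
\]
Since $n = 150w$ and $q \geq n^{40000}$, we have
\begin{equation}\label{eq:params}
2 \leq \kappa < |\Lin|, \qquad (1+2\lambda\kappa)^n \leq 3/2, \qquad
16^n K \leq n^{2n} \leq q^{w/128}.
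\end{equation}
Also, $|\Lin| = q(q-1) \geq q^2/2$. We write $\mu$ for the uniform probability
measure on the set at hand, and $x_I$ for the restriction of a tuple $x$ to $I
\subseteq E$. For $x \in \Lin^E$ and $y \in \Pts^E$, the tuple $\sigma(x,y) \in
\FF_2^E$ has components $\sigma(x_e,y_e)$. For $J \subseteq E$, let $\chi_J(z)
= (-1)^{\sum_{e \in J} z_e}$.

\subsection{The Graph and the Plane}

For $I \subseteq E$ with $|I| \leq 4w$, let $\mathcal{S}_I$ contain all $S
\subseteq V$ with $|S| < m/2$ and $\partial S \subseteq I$. Let $c(S) = \sum_{v
\in S} c_v$. An assignment $z_I \in \FF_2^I$ is \emph{consistent} if $\sum_{e
\in \partial S} z_e = c(S)$ for each $S \in \mathcal{S}_I$. Restrictions of
consistent assignments are consistent. We define
\[
\psi(z) = \sum_{S \subseteq V,\ |S| < m/2} (-1)^{c(S)} \chi_{\partial S}(z),
\]
and we note that $|\psi(z)| \leq 2^m \leq 2^n$.

\begin{lemma}\label{lem:psi}
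Let $|I| \leq 4w$ and fix $z_I$. Write $\psi$, as a function of the remaining
coordinates, as $\sum_{J \subseteq E \setminus I} a_J \chi_J$. Its mean
$a_\emptyset$ is $|\mathcal{S}_I|$ if $z_I$ is consistent, and zero otherwise.
Moreover, $|a_J| \leq |\mathcal{S}_I|$ for each $J$. Finally, some assignment
to $I$ is consistent.
\end{lemma}

\begin{proof}
By expansion, $|S| \leq m/2$ and $\partial S \subseteq I$ imply $|S| \leq 24w <
m/4$. Since $\partial(S \triangle S') = \partial S \triangle \partial S'$, the
family $\mathcal{S}_I$ is a group under symmetric difference. The number
$a_\emptyset$ is the sum of the character $S \mapsto (-1)^{c(S)}\chi_{\partial
S}(z)$ over this group, and the character is trivial exactly if $z_I$ is
consistent. This proves the first claim.

The coefficient $a_J$ is a sum of signs, one for each $S$ with $|S| < m/2$ and
$\partial S \setminus I = J$. If such sets exist, fix one of them, $S_0$. For
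each such $S$, we have $\partial(S \triangle S_0) \subseteq I$, so $S \triangle
S_0$ or its complement belongs to $\mathcal{S}_I$. This member of
$\mathcal{S}_I$ determines $S$ up to complementation, and hence it determines
$S$. Thus, $|a_J| \leq |\mathcal{S}_I|$.

By the first claim for $I = \emptyset$, the overall mean of $\psi$ is positive.
Hence, for each $I$, some $z_I$ has $a_\emptyset \neq 0$ and is therefore
consistent.
\end{proof}

Let $M(\ell,p) = q$ if $p \in \ell$, and let $M(\ell,p) = 0$ otherwise. Let
$\Lambda_0 = M - 1$ and $\Lambda_1 = M \cdot (-1)^\sigma$, where all operations
are entrywise. For a real matrix $\Lambda$, let $\|\Lambda\|$ be its spectral
norm divided by the square root of the number of its entries. This norm is
multiplicative under tensor products. Moreover,
$|\Ex[\xi(\ell)\Lambda(\ell,p)\zeta(p)]| \leq \|\Lambda\|\,\|\xi\|_2
\|\zeta\|_2$, where the expectation and the $2$-norms refer to the uniform
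measures on rows and columns.

\begin{lemma}\label{lem:norm}
We have $\|\Lambda_0\| \leq \lambda$, $\|\Lambda_1\| \leq \lambda$, and $\|M\|
\leq 2$.
\end{lemma}

\begin{proof}
For a line with coefficients $(a_1,a_0)$ and a point $(u_1,u_2)$, the entry of
$M$ is $\sum_{t \in \FF_q} (-1)^{\Tr(t(a_1u_1+a_0+u_2))}$. Thus, for $i \in
\{0,1\}$, the entry of $\Lambda_i$ is
\[
\sum_t (-1)^{\Tr(ta_0)} (-1)^{\Tr(tu_2)} H_t(a_1,u_1),
\qquad\text{where } H_t(a_1,u_1) = (-1)^{\Tr(a_1(tu_1 + iu_1^2))},
\]
and where $t = 0$ is omitted if $i = 0$. The vectors $((-1)^{\Tr(ta)})_{a \in
\FF_q}$ are orthogonal and have length $\sqrt q$. Hence, the spectral norm of
$\Lambda_i$ is $q$ times the largest spectral norm of a matrix $H_t$.

Extend $H_t$ with the row $a_1 = 0$, which cannot decrease its spectral norm.
The columns then have length $\sqrt q$. Two columns are equal if $tu_1+iu_1^2$
has the same value for both, and they are orthogonal otherwise. This
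nonconstant polynomial takes each value at most twice, so the spectral norm of
$H_t$ is at most $\sqrt{2q}$. Thus, $\|\Lambda_i\| \leq q\sqrt{2q} /
\sqrt{q^4/2} = \lambda$. Finally, $\|M\| \leq 1 + \lambda \leq 2$.
\end{proof}

\subsection{Partitioning Rectangles}

Let $\Omega$ be $\Lin$ or $\Pts$. If all tuples of $X \subseteq \Omega^E$ agree
on $I$, let $\dens_I(X) = |X| / |\Omega|^{n-|I|}$. If such a set is nonempty,
it is a \emph{cell over $I$}. A cell $X$ over $I$ is \emph{spread} if
\[
\dens_{I \cup J}(\{x \in X \mid x_J = a\}) \leq \kappa^{|J|}\,\dens_I(X)
\qquad\text{for all } J \subseteq E \setminus I \text{ and } a \in \Omega^J.
\]
A \emph{rectangle} is a set $X \times Y \subseteq \Lin^E \times \Pts^E$. It is
a \emph{box over $I$} if $X$ and $Y$ are spread cells over $I$ and
\[
\dens_I(X)\,\dens_I(Y) \geq \kappa^{|I|-w}.
\]
Densities are at most one, so the last condition implies $|I| \leq w$.

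We next describe the partition from \cite{GPW}. Let $X$ be a cell over $I$, and
let $I' \supseteq I$. To \emph{refine $X$ with request $I'$}, first split $X$
into slices according to $x_{I'}$. While the remainder $Z$ of a slice is
nonempty, remove from it a part $Z' = \{x \in Z \mid x_{I''} = a\}$, where $I''
\supseteq I'$ and $a$ maximise $\dens_{I''}(Z')\kappa^{-|I''|}$. Ties are
broken by a fixed rule. For $x \in Z'$, we call $I''$ the \emph{reply} for $x$,
and we define $\rho(x)$ by
\begin{equation}\label{eq:rho}
\dens_{I''}(Z') = \rho(x)\,\kappa^{|I'' \setminus I'|}\,\dens_I(X).
\end{equation}

\begin{lemma}\label{lem:refine}
Each part $Z'$ is a spread cell over its reply. For uniform $x \in X$ and each
$t > 0$, we have $\Pr[\rho(x) < t] \leq t$. Consequently, $\Ex[\rho(x)^{-1/2}]
\leq 2$.
\end{lemma}

\begin{proof}
Maximality implies that $Z'$ is spread and that $\dens_{I''}(Z') \geq
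\kappa^{|I'' \setminus I'|}\dens_{I'}(Z)$. Thus, if $\rho(x) < t$, then $x$
belongs to the first remainder $Z$ of its slice with $\dens_{I'}(Z) <
t\,\dens_I(X)$. There are at most $|\Omega|^{|I' \setminus I|}$ slices, so
these remainders together contain at most $t|X|$ tuples. Finally,
$\Ex[\rho^{-1/2}] \leq 1 + \int_1^\infty s^{-2}\,ds = 2$.
\end{proof}

\begin{lemma}\label{lem:partition}
For each rectangle $X \times Y$, there are \emph{exceptional sets} $X^\circ
\subseteq X$ and $Y^\circ \subseteq Y$ with $\mu(X^\circ) \leq \varepsilon$ and
$\mu(Y^\circ) \leq \varepsilon$, and a partition of $X \times Y$ into at most
$K$ rectangles $R$, each labelled by a set $I_R \subseteq E$, with the
following property. Each $(x,y) \in R$ with $x \notin X^\circ$ and $y \notin
Y^\circ$ belongs to a box over $I_R$ that is contained in $X \times Y$.
\end{lemma}

\begin{proof}
Let $\theta = \kappa^{-w/4} = q^{-w/16} \leq \varepsilon$. If $X$ or $Y$ has
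measure less than $\theta$, we declare that set exceptional and are done.
Assume that both have measure at least $\theta$.

For a pair $(x,y) \in X \times Y$, we run the following process. It maintains a
cell containing $x$ and a cell containing $y$, which initially are $X$ and $Y$
over $\emptyset$. Let $I_0 = \emptyset$. In move $k \geq 1$, we refine the cell
of $x$ if $k$ is odd, and the cell of $y$ if $k$ is even, with request
$I_{k-1}$. We keep the part that contains the tuple, and we let $I_k$ be its
reply. We stop after the first move $k \geq 2$ with $I_k = I_{k-1}$. Both cells
are then spread over $I_k$.

The \emph{transcript} $\tau = (I_1,\dots,I_k)$ satisfies $I_1 \subsetneq \dots
\subsetneq I_{k-1} = I_k$, so $k \leq n+2$. It is determined by recording, for
each edge, the first move in $\{1,\dots,n+1\}$ at which the edge appears, if
any. Thus, there are at most $K$ transcripts. Given the requests, the replies
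in the odd moves depend only on $x$, and those in the even moves depend only on
$y$. Hence, the pairs with transcript $\tau$ form a rectangle, which we label
by $I_k$.

Fix $\tau$. Apply to a uniform $x \in X$ the refinements of the odd moves with
the requests from $\tau$, stopping early if a reply differs from $\tau$. Let
$\Pi_\tau(x)$ be the product of the resulting values of $\rho$. There are at
most $n$ refinements, and before each of them $x$ is uniform in its current
cell. Lemma~\ref{lem:refine} therefore gives $\Ex[\Pi_\tau^{-1/2}] \leq 2^n$,
so $\Pr[\Pi_\tau < \theta] \leq 2^n\sqrt\theta$. Let $X^\circ$ contain each $x$
with $\Pi_\tau(x) < \theta$ for some $\tau$. By \eqref{eq:params}, we have
$\mu(X^\circ) \leq K2^nq^{-w/32} \leq \varepsilon$. We define $Y^\circ$ in the
same way, using the even moves.

For a pair that avoids both exceptional sets, let $X'$ and $Y'$ be the final
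cells, and let $I$ be the final reply. Multiplying \eqref{eq:rho} over all
moves gives
\[
\dens_I(X')\,\dens_I(Y') \geq \mu(X)\,\mu(Y)\,\theta^2\kappa^{|I|}
\geq \theta^4\kappa^{|I|} = \kappa^{|I|-w}.
\]
Thus, $X' \times Y'$ is the required box.
\end{proof}

\subsection{Live Boxes}

For $|I| \leq w$, a pair $(x,y)$ is \emph{live on $I$} if $y_e \in x_e$ for
each $e \in I$ and $\sigma(x,y)_I$ is consistent. This depends only on $x_I$
and $y_I$. A box over $I$ is \emph{live} if its pairs are live on $I$.

\begin{lemma}\label{lem:cover}
A live box cannot be partitioned into at most $2K$ rectangles $R$ such that,
for each $R$, there is a set $I_R$ with $|I_R| \leq w$ on which no pair of $R$
is live.
\end{lemma}

\begin{proof}
Let $X \times Y$ be a live box over $I$, let $\bar I = E \setminus I$, and let
$z_I$ be the common value of $\sigma(x,y)_I$ on the box. We view functions on
$\FF_2^E$ as functions on $\FF_2^{\bar I}$ by fixing $z_I$. For a rectangle $R
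\subseteq X \times Y$ and such a function $\phi$, let
\[
\Psi(R,\phi) = (|\Lin|\,|\Pts|)^{-|\bar I|}
\sum_{(x,y) \in R} \phi(\sigma(x,y)) \prod_{e \in \bar I} M(x_e,y_e).
\]

\emph{Step 1. The box has large weight.}
Expand $\psi = \sum_J a_J\chi_J$ as in Lemma~\ref{lem:psi}, and write $M = 1 +
\Lambda_0$ in the coordinates outside $J$. This gives
\[
\frac{\Psi(X \times Y,\psi)}{\dens_I(X)\,\dens_I(Y)} =
\sum_{\substack{J,J' \subseteq \bar I\\ J \cap J' = \emptyset}} a_J\,
\Ex_{x \in X,\, y \in Y}\Big[\prod_{e \in J}\Lambda_1(x_e,y_e)
\prod_{e \in J'}\Lambda_0(x_e,y_e)\Big].
\]
Let $s = |J| + |J'|$. Since $X$ is spread, the distribution of $x_{J \cup J'}$
has density at most $\kappa^s$ with respect to the uniform measure. This
density has mean one, so its $2$-norm is at most $\kappa^{s/2}$. The same holds
for $Y$. By Lemma~\ref{lem:norm}, the expectation has absolute value at most
$(\lambda\kappa)^s$. Since $z_I$ is consistent, Lemma~\ref{lem:psi} gives
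$|a_J| \leq a_\emptyset$ and $a_\emptyset \geq 1$. The sum is therefore at
least $a_\emptyset(2 - (1+2\lambda\kappa)^n) \geq 1/2$. Hence,
\begin{equation}\label{eq:large}
\Psi(X \times Y,\psi) \geq \kappa^{-w}/2 = q^{-w/4}/2.
\end{equation}

\emph{Step 2. Each part has small weight.}
Let $R \subseteq X \times Y$ be a rectangle with no pair live on $I_R$, where
$|I_R| \leq w$. Let $\phi(z) = \psi(z)$ if $z_{I_R}$ is inconsistent, and let
$\phi(z) = 0$ otherwise. A pair contributes to $\Psi$ only if $y_e \in x_e$ for
all $e \in \bar I$, and the same holds for $e \in I$ because the box is live.
For a contributing pair of $R$, the assignment $\sigma(x,y)_{I_R}$ must
therefore be inconsistent. Thus, $\Psi(R,\psi) = \Psi(R,\phi)$.

Write $\phi = \sum_{J \subseteq \bar I} b_J\chi_J$, so $b_J = \Ex[\phi\chi_J]$
and $|b_J| \leq 2^n$. If $|J| \leq 2w$, then $I' = I \cup I_R \cup J$ has at
most $4w$ elements. Condition on $z_{I'}$, which fixes $\chi_J$. If $z_{I_R}$
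is consistent, then $\phi$ is zero. Otherwise, $z_{I'}$ is inconsistent, so
$\phi = \psi$ has conditional mean zero by Lemma~\ref{lem:psi}. Thus, $b_J = 0$
whenever $|J| \leq 2w$.

For each $J$, the number $\Psi(R,\chi_J)$ is obtained by pairing the indicator
functions of the two sides of $R$, whose $2$-norms are at most one, through a
tensor product of $|J|$ copies of $\Lambda_1$ and $|\bar I| - |J|$ copies of
$M$. Lemma~\ref{lem:norm} gives $|\Psi(R,\chi_J)| \leq 2^n\lambda^{|J|}$.
Summing over at most $2^n$ sets $J$, we obtain $|\Psi(R,\psi)| \leq
8^n\lambda^{2w} = 8^n(4/q)^w$.

If the partition existed, then \eqref{eq:params} would give
\[
\Psi(X \times Y,\psi) \leq 2K \cdot 8^n4^wq^{-w} \leq 16^nKq^{-w}/2 \leq q^{w/128-w}/2,
\]
which contradicts \eqref{eq:large}.
\end{proof}

\begin{lemma}\label{lem:expand}
If a rectangle $X \times Y$ contains no live box, then $\mu(X) \leq
4^n(1-\mu(Y))^2 + \varepsilon$.
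\end{lemma}

\begin{proof}
We can assume $\mu(X) \geq \varepsilon \geq 4\kappa^{-w}$. Refine $X$, as a
cell over $\emptyset$, with request $\emptyset$. By Lemma~\ref{lem:refine}, at
least half of $X$ lies in parts with $\rho \geq 1/2$. Such a part with reply
$I$ is spread and has density at least $\mu(X)\kappa^{|I|}/2 \geq
2\kappa^{|I|-w}$, so $|I| \leq w$. Choose $I$ so that the parts with $\rho \geq
1/2$ and reply $I$ have total measure at least $2^{-n-1}\mu(X)$. Let $A
\subseteq \Lin^I$ be the set of their values on $I$. Then $\mu(A) \geq
2^{-n-1}\mu(X)$.

Fix a consistent $z_I$, which exists by Lemma~\ref{lem:psi}. Let $\Gamma$ be
the set of all $p \in \Pts^I$ for which some $a \in A$ satisfies $p_e \in a_e$
and $\sigma(a_e,p_e) = z_e$ for all $e \in I$. For $p \in \Gamma$, the set $\{y
\in Y \mid y_I = p\}$ has density less than $1/2$. Otherwise it would be spread
because $\kappa \geq 2$, and it would form a live box with the part for $a$.
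Thus, $1 - \mu(Y) \geq \mu(\Gamma)/2$.

To bound $\mu(\Gamma)$, choose $a \in A$ uniformly, and then choose each $p_e$
independently and uniformly among the $q/2$ points of $a_e$ with
$\sigma(a_e,p_e) = z_e$. Let $(a',p')$ be an independent copy of $(a,p)$. Given
$a$ and $a'$, the probability of $p_e = p'_e$ is at most $q(2/q)^2$ if $a_e =
a'_e$. It is at most $(2/q)^2$ otherwise, because distinct lines share at most
one point. Moreover, for each $J \subseteq I$,
\[
\Pr[a_J = a'_J] \leq \min\big(1, |\Lin|^{-|J|}/\mu(A)\big)
\leq (\sqrt2/q)^{|J|}\mu(A)^{-1/2}.
\]
Consequently,
\[
\frac{1}{|\Gamma|} \leq \Pr[p = p'] \leq (2/q)^{2|I|}\sum_{J \subseteq I} q^{|J|}\Pr[a_J = a'_J]
\leq 10^{|I|}q^{-2|I|}\mu(A)^{-1/2}.
\]
Hence, $\mu(\Gamma)^2 \geq 100^{-w}\mu(A)$. We conclude that $(1-\mu(Y))^2 \geq
100^{-w}2^{-n-3}\mu(X) \geq 4^{-n}\mu(X)$.
\end{proof}

\subsection{Induction over the Circuit}

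\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
List the gates of $C$ so that each gate follows its inputs. We process the
gates in this order. For gate $k$, let $X_k$ contain each $x$ such that the
gate accepts $B^+_x$, and let $Y_k$ contain each $y$ such that the gate rejects
$B^-_y$, in both cases omitting the members of the exceptional sets of all
earlier gates. We apply Lemma~\ref{lem:partition} to $X_k \times Y_k$ to obtain
the partition and the exceptional sets of gate $k$. We show by induction on $k$
the following property.
\begin{quote}
($\ast$): The rectangle $X_k \times Y_k$ contains no live box.
\end{quote}
Assume that $X \times Y \subseteq X_k \times Y_k$ is a live box over $I$.
\begin{itemize}
\item If gate $k$ is constant, then $X_k$ or $Y_k$ is empty, which is a
contradiction.

\item Assume that gate $k$ tests for $\Eq_v(j_1,j_2,j_3)$, and let
$e_1,e_2,e_3$ be the edges incident to $v$. Each $x \in X$ has $x_{e_i} = j_i$
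for $i \in \{1,2,3\}$. Since $X$ is spread and $\kappa < |\Lin|$, all three
edges belong to $I$, so $\{v\} \in \mathcal{S}_I$. Liveness implies that each
$y \in Y$ satisfies $y_{e_i} \in j_i$ for all $i$ and $\sum_i
\sigma(j_i,y_{e_i}) = c_v$. Thus, $B^-_y$ contains the tested fact, which
contradicts $y \in Y_k$.

\item Assume that gate $k$ has inputs $k_1$ and $k_2$. For an $\wedge$-gate,
split $Y$ according to whether gate $k_1$ rejects. For an $\vee$-gate, split
$X$ according to whether gate $k_1$ accepts. This partitions the box into two
rectangles. They avoid the exceptional sets of all gates before $k$, so they
are contained in $X_{k_1} \times Y_{k_1}$ and $X_{k_2} \times Y_{k_2}$,
respectively. Intersect them with the partitions of these two gates, which
gives at most $2K$ nonempty labelled rectangles $R$. By
Lemma~\ref{lem:partition}, each pair of $R$ belongs to a box over $I_R$ inside
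$X_{k_1} \times Y_{k_1}$ or $X_{k_2} \times Y_{k_2}$. Thus, $|I_R| \leq w$, and
the pair is not live on $I_R$ by the inductive assumption. This contradicts
Lemma~\ref{lem:cover}.
\end{itemize}
This proves ($\ast$). For the output gate $k$, we have $\mu(X_k) \geq \alpha -
\varepsilon|C|$ and $1 - \mu(Y_k) \leq \beta + \varepsilon|C|$.
Lemma~\ref{lem:expand} therefore gives
\[
\alpha \leq 4^n(\beta + \varepsilon|C|)^2 + \varepsilon|C| + \varepsilon.
\]
If $\varepsilon|C| \leq 1$, the right-hand side is at most $4^{n+1}(\beta^2 +
\varepsilon|C|)$. Otherwise, the claim is trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixpoint}}\label{app:fixpoint}

\begin{proof}
Let $s \geq 1$ be the average of $|\fix(P,B^-_y)|$, which we can assume to be
finite. We replace $P$ with the set of its ground instances, and we treat rule
bodies as sets. The \emph{frequency} of a fact $F$ is the fraction of all $y$
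with $F \in \fix(P,B^-_y)$. The frequencies of all facts sum to $s$.

\medskip\noindent\emph{Step 1. Frequent facts.}
Let $\delta = 1/(2 \cdot 4^{n+1}s)$. Let $H$ consist of $U$ and all facts of
frequency at least $\delta$, and let $r = |H|+1$. Then $\Q \notin H$, and
\begin{equation}\label{eq:r}
r \leq q^7 + 1 + 2 \cdot 4^{n+1}s^2.
\end{equation}
The set $H$ has at most $r^b$ subsets of size at most $b$. For each such subset
$A$ that is the body of a rule whose head is not in $H$, select one such head
$F_A$. Let $\mathcal{F}$ be the set of selected facts. Then $|\mathcal{F}| \leq
r^b$, and each fact in $\mathcal{F}$ has frequency less than $\delta$.

\medskip\noindent\emph{Step 2. Circuits for the selected facts.}
Let $P_H$ consist of the rules all of whose atoms belong to $H$. There are at
most $|H|r^b$ such rules, and on each test instance $B$ their fixpoint is
reached within $|H|$ rounds. Each rule can be simulated by at most $b$ gates
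per round. Initially, the $\Eq$ facts of $U$ are represented by input gates,
the skeleton facts by the constant one, and all other facts by the constant
zero.

For $F \in \mathcal{F}$, we thus obtain a monotone circuit $C_F$ that accepts a
test instance $B$ if and only if $A \subseteq \fix(P_H,B)$ for some $A$ with
$F_A = F$. Its size satisfies
\[
|C_F| \leq |H| + 2 + b|H|^2r^b + br^b \leq (b+1)r^{b+2} \leq r^{2b+2}.
\]
Let $\alpha_F$ and $\beta_F$ be the fractions from Theorem~\ref{thm:circuit}
for $C_F$.

\medskip\noindent\emph{Step 3. Summing over the selected facts.}
For each $x$, the program derives from $B^+_x$ the fact $\Q \notin H$. Consider
the first round in which it derives a fact outside $H$. The body $A$ of the
rule used is contained in $\fix(P_H,B^+_x)$, so $C_{F_A}$ accepts $B^+_x$.
Thus, $\sum_F \alpha_F \geq 1$.

If $C_F$ accepts $B^-_y$, then $F \in \fix(P,B^-_y)$. Hence, $\beta_F$ is at
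most the frequency of $F$, which gives $\sum_F \beta_F^2 \leq \delta s$. By
Theorem~\ref{thm:circuit},
\[
1 \leq \sum_{F \in \mathcal{F}} \alpha_F
\leq 4^{n+1}\big(\delta s + \varepsilon r^{3b+2}\big)
= \tfrac12 + 4^{n+1}\varepsilon r^{3b+2}.
\]
By \eqref{eq:params}, we have $2 \cdot 4^{n+1} \leq q^{w/128}$, so $r^{3b+2}
\geq q^{w/128}$. Since $b \geq 2$, this implies $r \geq q^{w/(512b)}$.

Finally, $q \geq n^{40000}$ and $n = 150w$, so we can choose $w_b$ such that $w
\geq w_b$ implies both $q^7 + 1 \leq q^{w/(512b)}/2$ and $4^{n+2} \leq
q^{w/(2000b)}$. Then \eqref{eq:r} gives
\[
s^2 \geq r/4^{n+2} \geq q^{w/(512b) - w/(2000b)} \geq q^{w/(1000b)},
\]
as required.
\end{proof}

\end{document}
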